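\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\lrs}{\lambda_{\mathrm{LR}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence and sharp stability of chi-bar-squared weights with nuisance parameters on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider a likelihood ratio test with $K$ parameters on the boundary, $m$ of which are nuisance parameters. Bertinelli Salucci (2026) approximates its chi-bar-squared weights by adding an explicit orthogonal difference pattern to the weights of the point null. For $m=1$, the error is shown there to be at most $c_K\delta$, where $\delta$ is an anisotropy index and the dependence of $c_K$ on $K$ is left open. We first determine when such weights exist. For any two nested polyhedral cones, the limit law is a finite chi-squared mixture if and only if the cones are non-oblique. In the nuisance problem this is a sign condition on the Fisher information, which positive correlation does not imply, and under it we obtain the weights exactly for every $m$. We then show that, over a spectrally bounded covariance class and for fixed $m$, the worst-case error in a weight has exact order $\min(\delta/\sqrt K,1/K)$. For arbitrary $m$ and correlations of any sign, the worst-case total variation distance between the limit law and the approximation has exact order $\min(1,m/\sqrt K)\min(1,\delta\sqrt K)$.
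\end{abstract}

\section{Introduction}

Since \citet{Chernoff1954}, the limit of the likelihood ratio statistic $\lrs$ at a boundary point has been described through projections of a Gaussian vector onto a null cone and an alternative cone. If the null cone is a subspace and the alternative is convex, the limit is a chi-bar-squared ($\bar\chi^2$) mixture \citep{Kudo1963,Shapiro1985}, whose weights are conic intrinsic volumes \citep{AmelunxenLotz2017}. For a single cone these weights are by now well understood: they are log-concave \citep{FuWang2026} and obey central and local limit theorems \citep{Kabluchko2026}.

A nuisance parameter on the boundary makes the null cone nonlinear, and the mixture form may then fail \citep{SelfLiang1987}. For one parameter of interest and one nuisance parameter with nonnegative correlation, the weights were found by \citet{KS2011}. \citet{BKD2025} proposed a heuristic extension to negative correlation, and \citet{KiddierGratton2026} observed numerically that the same formula stays very accurate there although one weight is negative. \citet{Lee2026} decompose constrained estimators and quasi-likelihood ratio statistics over active sets and obtain critical values by simulation. In order-restricted inference, a well-behaved class of pairs of cones has long been known. These are the non-oblique pairs \citep{WarrackRobertson1984,Menendez1992,HuWright1994}, for which $\lrs$ reduces to a single squared projection \citep[Section 2.2]{Wei2019}.

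The closest work is \citet{BS2026}, who treats $K$ constrained parameters of which $m$ are demoted to nuisance. For orthogonal parameters, demotion changes the weights by an explicit pattern $\Delta^\perp$. The main theorem of that paper (Theorem 3.2 there) concerns $m=1$ and a covariance matrix with positive entries and spectrum in $[\kappa^{-1},\kappa]$. It states that the weights $\bar w_j$ after demotion and $\dot w_j$ before it satisfy
\begin{equation}\label{eq:source}
\bar w_j=\dot w_j+\Delta_j^\perp+\varepsilon_j,\qquad \max_j|\varepsilon_j|\le c_K(\tilde C,\kappa)\,\delta .
\end{equation}
The constant depends in an unspecified way on $K$, $\kappa$ and the alternative cone $\tilde C$, and the existence of the $\bar w_j$ is presupposed. We improve this theorem in three ways.

First, we settle existence (Theorem~\ref{thm:exist}). Non-obliqueness turns out to be necessary, as well as sufficient, for a $\bar\chi^2$ law. To our knowledge the necessity is new. It yields a finite sign test on the Fisher information, which fails for some covariance matrices with positive entries arbitrarily close to the identity. When the test is passed, Theorem~\ref{thm:formula} gives the exact weights for every $m$.

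Second, we replace the bound in \eqref{eq:source} by $c_\kappa\min(\delta/\sqrt K,1/K)$ (Theorem~\ref{thm:main}). The error thus decreases with the dimension. Without any spectral assumption, even $\sum_j|\varepsilon_j|$ is at most an absolute constant times $\delta$. When the sign test fails, our formula for $m=1$ remains correct up to a remainder of fifth order (Theorem~\ref{thm:fifth}).

Third, we bound the error of the approximation in total variation, uniformly in $K$, $m$ and $\delta$, whether or not the limit law is a mixture (Theorem~\ref{thm:tv}). Theorem~\ref{thm:sharp} shows that the rates in Theorems~\ref{thm:main} and~\ref{thm:tv} are optimal.

As in \citet{BS2026}, all statements concern the Gaussian limit experiment in which all $K$ true parameter values lie on the boundary.

\section{Background and notation}\label{sec:background}

Split $\{1,\dots,K\}$ into a set $\cP$ of $p\ge1$ parameters of interest and a set $\cN$ of $m\ge1$ nuisance parameters. We test $\theta_\cP=0,\ \theta_\cN\ge0$ against $\theta\ge0$ at the true value $\theta_0=0$. Inequalities are entrywise, $z^\pm$ are the positive and negative parts of a vector, and $\|\cdot\|$ is the Euclidean or operator norm. Let $G=\Sigma^{-1}\succ0$ be the Fisher information and $W\sim N_K(0,G)$ the limiting score. Put
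\[
T_G(w)=\max_{h\ge0}\{2h^\top w-h^\top Gh\},\qquad T=T_G(W),\qquad T_0=T_{G_{\cN\cN}}(W_\cN).
\]
Let $F_B$ be the cone generated by the columns of $G^{1/2}$ with indices in $B$. Set $\tilde C=F_{\cP\cup\cN}$, $\tilde C_0=F_\cN$ and $\tilde Z=G^{-1/2}W\sim N_K(0,\I)$. The limiting statistic is \citep{SelfLiang1987}
\begin{equation}\label{eq:lr}
\lrs=T-T_0=\|P_{\tilde C}\tilde Z\|^2-\|P_{\tilde C_0}\tilde Z\|^2 .
\end{equation}
We write $h$ and $h^0$ for the maximisers defining $T$ and $T_0$, with $h^0_\cP=0$, and $S$ and $S_0$ for their supports. The maximiser $h$ is characterised by
\begin{equation}\label{eq:kkt}
h\ge0,\qquad Gh-W\ge0,\qquad h^\top(Gh-W)=0 .
\end{equation}
It is continuous and piecewise linear in $W$, with $h_S=G_{SS}^{-1}W_S$. Moreover $T=h^\top Gh$ and $\nabla T_G(W)=2h$.

Following \citet{BS2026}, define the spectral class and the anisotropy index
\[
\cU_\kappa=\{G:\ \kappa^{-1}\I\preceq G\preceq\kappa\I\},\qquad \delta=\|G-\I\| .
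\]
Note that $G\in\cU_\kappa$ if and only if $\Sigma\in\cU_\kappa$. Rescaling the parameters does not change the laws of $T$ and $\lrs$, so our bounds may be applied with or without normalising $G$ to unit diagonal. Let $G/B$ denote the Schur complement of $G_{BB}$ in $G$. The eigenvalues of $G_{BB}$ and $G/B$ lie between the extreme eigenvalues of $G$, so neither operation increases $\kappa$ or $\delta$. The symbols $c$, $c_\kappa$ and $c_{\kappa,m}$ denote positive constants that depend only on their subscripts and may change between occurrences.

We identify a weight sequence $w$ with the polynomial $w(x)=\sum_jw_jx^j$. We write $\|w\|_q$ for the $\ell_q$ norm of its coefficients and $\bar\chi^2[w]$ for the signed measure $\sum_jw_j\chi_j^2$. The moment generating function of this measure at $s<1/2$ is $w(x)$ with $x=(1-2s)^{-1/2}$. Laws are denoted by $\cL$, and $\|\mu\|_\TV=\sup_{|f|\le1}|\int f\,d\mu|$. The point-null statistic $T$ has law $\bar\chi^2[\dot w_G]$, where $\dot w_G(x)=\E x^{|S|}$. With $b(x)=(1+x)/2$, we have $\dot w_\I=b^K$, and the orthogonal difference pattern is $\Delta^\perp=b^p-b^K$.

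For $A\subseteq B$, let $F_B/A$ be the projection of $F_B$ onto the orthogonal complement of $F_A$. Its generators have Gram matrix $G_{BB}/A$. Let $\alpha(A,B)$ and $\beta(A,B)$ be the probabilities that a standard Gaussian vector in its span falls in $F_B/A$ and in its polar, respectively. Both equal one if $A=B$. The face decomposition of intrinsic volumes and the Gauss--Bonnet relation \citep{AmelunxenLotz2017} read
\begin{equation}\label{eq:angles}
\dot w_{G_{BB}/A}(x)=\sum_{A\subseteq D\subseteq B}\alpha(A,D)\beta(D,B)x^{|D\setminus A|},\qquad
\dot w_{G_{BB}/A}(-1)=\mathbf 1\{A=B\}.
\end{equation}

Two elementary facts will be used repeatedly. If $G\in\cU_\kappa$, then $T\ge\kappa^{-1}\|W^+\|^2$. The variable $\|W^+\|$ is a $\sqrt\kappa$-Lipschitz function of $\tilde Z$ with second moment at least $K/(2\kappa)$, so Gaussian concentration gives
\begin{equation}\label{eq:tail}
\Pr\{T\le K/(8\kappa^2)\}\le c_\kappa e^{-K/c_\kappa}.
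\end{equation}
Next, $R=\|\tilde Z\|^2\sim\chi^2_K$ is independent of the direction of $\tilde Z$. For bounded measurable $f$, put $F(u)=\E f(uR)$. Differentiating the density of $uR$ gives, for $u>0$,
\begin{equation}\label{eq:radial}
F'(u)=\frac{\E[f(uR)(R-K)]}{2u},\qquad
F''(u)=\frac{\E[f(uR)\{(R-K)^2-4R+2K\}]}{4u^2}.
\end{equation}

\section{Existence and form of the weights}

\subsection{A necessary and sufficient condition}

The statistic $\lrs$ is piecewise quadratic. Exhibiting one piece that is not chi-squared does not exclude a $\bar\chi^2$ law, because the contributions of different pieces might compensate one another. The next lemma controls such compensation. Write $\Phi(\Gamma)=\Pr\{N(0,\Gamma)\ge0\}$.

\begin{lemma}\label{lem:algebraic}
Let $f_0,\dots,f_n$ be algebraic functions that are analytic at $0$. Let $\Gamma_1(s),\dots,\Gamma_n(s)$ be symmetric matrices of real rational functions, positive definite at $s=0$. If $\sum_{i=1}^nf_i(s)\Phi(\Gamma_i(s))=f_0(s)$ near $0$, then also $\sum_{i=1}^nf_i(s)\Phi(\Gamma_i(0))=f_0(s)$ near $0$.
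\end{lemma}

\noindent All lemmas are proved in Appendix 1.

\begin{theorem}[Existence of $\bar\chi^2$ weights]\label{thm:exist}
Let $\tilde C_0\subseteq\tilde C$ be arbitrary convex polyhedral cones in $\R^K$, and let $\lrs=\|P_{\tilde C}\tilde Z\|^2-\|P_{\tilde C_0}\tilde Z\|^2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The law of $\lrs$ is a finite mixture of chi-squared laws $\chi^2_0,\chi^2_1,\dots$
\item[(b)] The function $s\mapsto\E e^{s\lrs}$ is algebraic near $0$.
\item[(c)] The pair is non-oblique, that is, $P_{\tilde C_0}P_{\tilde C}=P_{\tilde C_0}$.
\end{enumerate}
For the cones in \eqref{eq:lr}, these conditions are equivalent to
\begin{equation}\label{eq:sign}
G_{BB}^{-1}G_{B\cP}\le0\qquad\text{for every nonempty }B\subseteq\cN .
\end{equation}
In that case $S_0\subseteq S$, and the weights are $\bar w_j=\Pr\{|S|-|S_0|=j\}$.
\end{theorem}

\begin{proof}
For $z\in\R^K$ write $z=q+v+r$, where $q=P_{\tilde C_0}z$ and $q+v=P_{\tilde C}z$. By Moreau's decomposition, $r$ lies in the polar cone $\tilde C^\circ$, $r\perp q+v$ and $q\perp v+r$. We first show that (c) is equivalent to
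\begin{equation}\label{eq:orth}
\langle r,q\rangle=0\quad\text{for every }z .
\end{equation}
Under (c) we have $q=P_{\tilde C_0}(q+v)$, so $q\perp v$ and hence $q\perp r$. Conversely, assume \eqref{eq:orth}. For $t>0$ the point $q+v+tr$ projects onto $\tilde C$ at $q+v$. Therefore $\|P_{\tilde C_0}(q+v+tr)\|^2$ has $t$-derivative $2\langle P_{\tilde C_0}(q+v+tr),r\rangle=0$. It follows that $\max_{y\in\tilde C_0}\{2\langle y,q+v\rangle-\|y\|^2\}=\|q\|^2$. The point $y=q$ attains this value, which is (c).

The implication (a)$\Rightarrow$(b) is immediate.

\medskip\noindent\emph{(b)$\Rightarrow$(c).}
Divide $\R^K$ into finitely many full-dimensional simplicial cones $M_i\R_+^K$ with disjoint interiors, such that in each interior both projections stay in the relative interiors of fixed faces. Let $\Pi_i$ and $\Pi_i^0$ be the orthogonal projectors onto the spans of these faces of $\tilde C$ and $\tilde C_0$, and put $Q_i=\Pi_i-\Pi_i^0$. On the $i$th cone $\lrs=\tilde Z^\top Q_i\tilde Z$, so
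\[
\E e^{s\lrs}=\sum_i\det(\I-2sQ_i)^{-1/2}\,\Phi\bigl(M_i^{-1}(\I-2sQ_i)^{-1}M_i^{-\top}\bigr).
\]
Under (b), Lemma~\ref{lem:algebraic} turns this into
\[
\E e^{s\lrs}=\sum_i\det(\I-2sQ_i)^{-1/2}\,\Pr\{\tilde Z\in M_i\R_+^K\}.
\]
Hence $\cL(\lrs)$ is a mixture, with strictly positive weights, of the \emph{unconditional} laws of the forms $\tilde Z^\top Q_i\tilde Z$. Since $\lrs\ge0$, every $Q_i$ is positive semidefinite. The range of $\Pi_i^0$ is then contained in that of $\Pi_i$, which gives \eqref{eq:orth} on every cone.

\medskip\noindent\emph{(c)$\Rightarrow$(a).}
This follows from the known reduction quoted in the Introduction. We give a direct argument that also identifies the weights. Under (c), the vectors $q,v,r$ are mutually orthogonal, $\lrs=\|v\|^2$ and $v\in\tilde C_0^\circ$. Thus $P_{\tilde C_0}(q+tv)=q$ for all $t>0$. The residual $r'=q+tv-P_{\tilde C}(q+tv)$ lies in $\tilde C^\circ$ and is orthogonal to $q$ by \eqref{eq:orth}. Hence $\|r'\|^2=\langle r',q+tv\rangle=t\langle r',q+v\rangle\le0$, that is,
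\begin{equation}\label{eq:ray}
q+tv\in\tilde C\quad\text{for all }t>0 .
\end{equation}
Consequently $z_t=q+tv+r$ has components $(q,tv,r)$, and $z\mapsto z_t$ is a bijection with inverse $z\mapsto z_{1/t}$. On the $i$th cone this map equals $\I+(t-1)Q_i$, where $Q_i$ is a projector whose rank $J$ is the difference of the two face dimensions. Changing variables,
\[
\E e^{s\lrs}=\E\bigl[t^J\exp\{st^2\lrs-(t^2-1)\lrs/2\}\bigr].
\]
For $t=x=(1-2s)^{-1/2}$ the right side is $\E x^J$. This proves (a) with weights $\Pr\{J=j\}$. For the cones in \eqref{eq:lr}, $J=|S|-|S_0|$.

\medskip\noindent\emph{Equivalence with \eqref{eq:sign}.}
Assume \eqref{eq:sign} and put $y=-G_{\cN\cP}h_\cP$. The maximiser defining $T_{G_{\cN\cN}}(W_\cN+ty)$ equals $h^0_\cN$ at $t=0$ and $h_\cN$ at $t=1$. It is continuous and piecewise affine in $t$, with slopes of the form $(G_{BB}^{-1}y_B,0)\ge0$. Hence $h\ge h^0$ and $S_0\subseteq S$. By \eqref{eq:kkt}, $\langle r,q\rangle=(W-Gh)^\top h^0=0$.

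Conversely, under (c), letting $t\to\infty$ in \eqref{eq:ray} shows that $h\ge h^0$ for every value of $W$. Fix $B\subseteq\cN$ and $i\in\cP$. Let $\mathbf 1_B$ be the indicator vector of $B$, and take
\[
h=\mathbf 1_B+\epsilon\mathbf 1_{\{i\}},\qquad W=Gh-\mathbf 1_{\cN\setminus B}.
\]
This pair satisfies \eqref{eq:kkt}. For small $\epsilon>0$, the vector supported on $B$ with entries $h_B+\epsilon G_{BB}^{-1}G_{Bi}$ satisfies the corresponding conditions for the null problem, so it equals $h^0$. Now $h\ge h^0$ gives $G_{BB}^{-1}G_{Bi}\le0$.
\end{proof}

\begin{remark}\label{rem:positive}
For $\cN=\{K\}$, condition \eqref{eq:sign} says that $G_{iK}\le0$ for all $i<K$. In other words, the \emph{partial} correlations with the nuisance parameter must be nonnegative. Positivity of the entries of $\Sigma$, the hypothesis under which \eqref{eq:source} is stated, does not suffice. Take $K=3$, unit diagonal, $G_{12}=G_{23}=-t$ and $G_{13}=t^2/2$, with $0<t<1/2$. The off-diagonal entries of $(\det G)\Sigma$ are $t-t^3/2$ and $t^2/2$, and $\delta\to0$ as $t\to0$. Yet $G_{13}>0$, so no $\bar\chi^2$ weights exist. Positivity is not necessary either, since $G_{\cP\cP}$ does not enter \eqref{eq:sign}.

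For general $m$, it suffices that $G_{ij}\le0$ whenever $j\in\cN$ and $i\ne j$. Indeed, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Conditions of the form \eqref{eq:sign}, and the monotone path used above, are familiar in linear complementarity \citep{PangChandrasekaran1985}.
\end{remark}

\subsection{The exact weights}

For $A\subseteq\cN$ put $u_A(x)=(-x)^{|A|}\dot w_{G_{AA}}(-1/x)$, with $u_\emptyset=1$.

\begin{theorem}[Exact demotion formula]\label{thm:formula}
Under \eqref{eq:sign}, the weights of $\lrs$ are the coefficients of
\begin{equation}\label{eq:formula}
\bar w(x)=\sum_{A\subseteq\cN}u_A(x)\,\dot w_{G/A}(x).
\end{equation}
In particular, for $m=1$,
\begin{equation}\label{eq:one}
\bar w=\dot w_G+\tfrac12(1-x)\,\dot w_{G/\cN}.
\end{equation}
\end{theorem}

\begin{proof}
For $B\subseteq\cN$, let $Z^B$ be the component of $\tilde Z$ orthogonal to $F_B$, and set
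\[
T^B=\|P_{\tilde C/B}Z^B\|^2,\qquad \mu_B=\E\bigl[e^{sT^B};\,Z^B\in(\tilde C_0/B)^\circ\bigr].
\]
The event $\{S_0=B\}$ says that $Z^B\in(\tilde C_0/B)^\circ$ and that the independent component $\tilde Z-Z^B$ lies in the relative interior of $F_B$. On this event $B\subseteq S$, so the constraints indexed by $B$ can be dropped from the problem defining $T$. Hence $T=\|\tilde Z-Z^B\|^2+T^B$ and $\lrs=T^B$ there. Summing over $B$ gives the first identity below, and the second for $A=\emptyset$:
\begin{equation}\label{eq:system}
\bar w(x)=\sum_{B\subseteq\cN}\alpha(\emptyset,B)\mu_B,\qquad
\dot w_{G/A}(x)=\sum_{A\subseteq B\subseteq\cN}\alpha(A,B)\,x^{|B\setminus A|}\mu_B .
\end{equation}
For general $A$, apply the same argument to $G/A$ with nuisance set $\cN\setminus A$. This problem inherits \eqref{eq:sign}, because $(G/A)_{DD}^{-1}(G/A)_{D\cP}$ consists of the rows indexed by $D$ of $G_{BB}^{-1}G_{B\cP}$, where $B=A\cup D$.

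By \eqref{eq:angles}, the triangular matrices $((-1)^{|D\setminus A|}\alpha(A,D))$ and $(\beta(D,B))$ are inverse to each other. Multiplying them in the opposite order gives the angle-sum relation of \citet{McMullen1975},
\[
\sum_{A:\,D\subseteq A\subseteq B}(-1)^{|A\setminus D|}\beta(D,A)\alpha(A,B)=\mathbf 1\{D=B\}.
\]
Since $u_A=\sum_{D\subseteq A}\alpha(\emptyset,D)\beta(D,A)(-x)^{|A\setminus D|}$, we obtain $\sum_{A\subseteq B}u_A\,\alpha(A,B)x^{|B\setminus A|}=\alpha(\emptyset,B)$. Together with \eqref{eq:system}, this proves \eqref{eq:formula}.
\end{proof}

\begin{remark}
The rank-based rule of \citet[Definition 4.2]{BS2026} assigns $|S\cap\cP|$ degrees of freedom to the face $F_S$, because Schur complements of positive definite matrices have full rank. Under \eqref{eq:sign}, the exact number is $|S|-|S_0|\ge|S\cap\cP|$. The rank-based law is then stochastically no larger than the true one, in agreement with the anti-conservative tails reported in that paper.
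\end{remark}

From now on $\bar w$ denotes the polynomial \eqref{eq:formula} for every $G\succ0$, and
\[
\varepsilon=\bar w-\dot w_G-\Delta^\perp .
\]
By Theorems~\ref{thm:exist} and~\ref{thm:formula}, this is the error term of \eqref{eq:source} whenever mixture weights exist.

\section{Demoting one parameter to nuisance}

\subsection{Perturbation bounds for the weights}

The key estimate says that the intrinsic volumes of a well-conditioned simplicial cone, and their derivatives in $G$, vary slowly with the index. For a polynomial $w$, put $\|w\|_{(d)}=\|w\|_1+\sqrt d\,\|w\|_\infty$.

\begin{lemma}\label{lem:smooth}
Let $G\in\cU_\kappa$ have order $d\ge1$, and let $\delta=\|G-\I\|$. Then
\[
\|(1-x)\dot w_G\|_{(d)}\le\frac{c_\kappa}{\sqrt d},\qquad
\|\dot w_G-b^d\|_{(d)}\le c_\kappa\delta\sqrt d,\qquad
\|(1-x)(\dot w_G-b^d)\|_{(d)}\le c_\kappa\delta .
\]
\end{lemma}

\begin{theorem}[Sharp perturbation bounds for $\bar\chi^2$ weights]\label{thm:main}
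Let $m=1$. For every $K\ge2$ and every $\Sigma\in\cU_\kappa$,
\begin{equation}\label{eq:main}
\max_j|\varepsilon_j|\le c_\kappa\min\Bigl(\frac{\delta}{\sqrt K},\frac1K\Bigr),\qquad
\sum_j|\varepsilon_j|\le c_\kappa\min\Bigl(\delta,\frac1{\sqrt K}\Bigr).
\end{equation}
Moreover, $\sum_j|\varepsilon_j|\le c\,\delta$ for every $\Sigma\succ0$, with an absolute constant $c$.
\end{theorem}

\begin{proof}
Here $\Delta^\perp=\frac12(1-x)b^{K-1}$, so \eqref{eq:one} gives
\begin{equation}\label{eq:eps}
\varepsilon=\tfrac12(1-x)\bigl(\dot w_{G/\cN}-b^{K-1}\bigr).
\end{equation}
The matrix $G/\cN$ belongs to $\cU_\kappa$, has order $d=K-1\ge K/2$ and is within $\delta$ of the identity. The third bound of Lemma~\ref{lem:smooth} gives $\|\varepsilon\|_{(d)}\le c_\kappa\delta$. The first bound, applied to $G/\cN$ and to $\I$, gives $\|\varepsilon\|_{(d)}\le c_\kappa/\sqrt d$. This proves \eqref{eq:main}. For the last claim, note that $G\in\cU_2$ if $\delta\le1/2$, while $\|\varepsilon\|_1\le2$ always by \eqref{eq:eps}.
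\end{proof}

\begin{corollary}[Equicorrelation]\label{cor:equi}
Let $\Sigma=(1-\rho)\I+\rho\mathbf 1\mathbf 1^\top$ with $-1/(K-1)<\rho<1$. For every $m$, the law of $\lrs$ is a $\bar\chi^2$ mixture if and only if $\rho\ge0$. For $m=1$ the weights are then
\[
\bar w_j=\dot w_j^{(K)}+\tfrac12\bigl(\dot w_j^{(K-1)}-\dot w_{j-1}^{(K-1)}\bigr),
\]
where $\dot w^{(d)}$ denotes the point-null weights for $d$ parameters with common correlation $\rho$.
\end{corollary}

\begin{proof}
The off-diagonal entries of $G$ have the sign of $-\rho$. Apply Theorem~\ref{thm:exist}, using Remark~\ref{rem:positive} for $\rho\ge0$ and a singleton $B$ for $\rho<0$. The formula follows from \eqref{eq:one} and $G/\cN=\Sigma_{\cP\cP}^{-1}$.
\end{proof}

\begin{remark}
Some spectral restriction is needed for the decay in $K$ in \eqref{eq:main}. In Corollary~\ref{cor:equi} with $\rho\ge0$, normalising $G$ to unit diagonal gives $\delta=(K-1)\rho/\{1+(K-2)\rho\}<1$. However, $\varepsilon_K=2^{-K}-\Phi(\Sigma_{\cP\cP})/2$ tends to $2^{-K}-1/4$ as $\rho\to1$.
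\end{remark}

\subsection{When the sign condition fails}

\begin{theorem}[Fifth-order remainder]\label{thm:fifth}
Let $\cN=\{K\}$, choose units so that $G_{KK}=1$, and suppose that $G\in\cU_\kappa$. Put $\eta=\|(G_{\cP K})^+\|$. Then the possibly signed weights \eqref{eq:one} satisfy
\[
\bigl\|\cL(\lrs)-\bar\chi^2[\bar w]\bigr\|_\TV\le c_\kappa\min\bigl(\eta^2,\ K^{3/2}\eta^5\bigr).
\]
\end{theorem}

\begin{proof}
Put $y=W_K$, $v=G_{\cP K}$, $U=W_\cP-vy$ and $G'=G/\cN=G_{\cP\cP}-vv^\top$. Then $U\sim N(0,G')$ is independent of $y\sim N(0,1)$. Let $T'=T_{G'}(U)$, with maximiser $\hat k$. Maximising over the last coordinate first gives
\begin{equation}\label{eq:profile}
T-y^2=\max_{k\ge0}\bigl\{2k^\top U-k^\top G'k-[(v^\top k-y)^+]^2\bigr\}.
\end{equation}
We have $\lrs=T$ for $y\le0$ and $\lrs=T-y^2$ for $y>0$. Thus, for $|f|\le1$, formula \eqref{eq:one} yields
\begin{equation}\label{eq:remainder}
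\E f(\lrs)-\int f\,d\bar\chi^2[\bar w]
=\E\bigl[f(\lrs)-f(\lrs+y^2)-f(T')+f(T'+y^2);\ y>0\bigr].
\end{equation}
Let $y>0$. Taking $k=\hat k$ in \eqref{eq:profile} gives $0\le T'-\lrs\le[(v^\top\hat k-y)^+]^2$, where $v^\top\hat k\le\eta\|\hat k\|\le\eta\sqrt{\kappa T'}$. Bounding the last term of \eqref{eq:profile} by $(v^\top k)^2$ gives $\lrs\ge T_{G_{\cP\cP}}(U)\ge\kappa^{-2}T'$.

By conditioning on the direction of $\tilde Z$, we may replace $f(\cdot)$ in \eqref{eq:remainder} by $F(\cdot/R)$. By \eqref{eq:radial}, $|F''(u)|\le cK/u^2$. The resulting second difference vanishes unless $y<\eta\sqrt{\kappa T'}$, and in that case its modulus is at most $cKy^2(T'-\lrs)/\lrs^2$. So the modulus of \eqref{eq:remainder} is at most
\[
c_\kappa K\eta^2\,\E\bigl[y^2/T';\ 0<y<\eta\sqrt{\kappa T'}\,\bigr].
\]
Integrating over $y$ bounds the expectation by $c_\kappa\eta^3\E\sqrt{T'}\le c_\kappa\eta^3\sqrt K$. Alternatively, split according to whether $T'>p/(8\kappa^2)$. The integrand is at most $\kappa\eta^2\le\kappa^3$, so \eqref{eq:tail}, applied to $G'$, bounds the expectation by $c_\kappa/K$.
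\end{proof}

\begin{remark}
For $K=2$ and correlation $\rho$, the weights \eqref{eq:one} are $(\frac12-\gamma,\frac12,\gamma)$ with $\gamma=\arcsin(\rho)/(2\pi)$, as in \citet{KS2011}. For $\rho<0$ the error of this signed mixture is $O(|\rho|^5)$, which helps to explain the accuracy observed by \citet{BKD2025} and \citet{KiddierGratton2026}. The exponent is optimal. Take unit diagonal, $\eta=|\rho|\le1/2$ and $f(t)=e^{-t}$. The integrand in \eqref{eq:remainder} is then $(1-e^{-y^2})(e^{-\lrs}-e^{-T'})\ge0$. The event $\{1\le U\le2,\ \eta/4\le y\le\eta/2\}$ has probability at least $c\eta$, and on it \eqref{eq:profile} gives $T'-\lrs\ge\eta^2/16$. Hence \eqref{eq:remainder} is at least $c\eta^5$.
\end{remark}

\section{Generic number of nuisance parameters}

\subsection{The weights}

\begin{corollary}\label{cor:m}
For every $1\le m<K$ and $\Sigma\in\cU_\kappa$, the bounds \eqref{eq:main} hold with $c_{\kappa,m}$ in place of $c_\kappa$.
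\end{corollary}

\begin{proof}
For $A\ne\emptyset$ we have $u_A(1)=0$ by \eqref{eq:angles}. So $u_A=(1-x)v_A$, where the coefficients of $v_A$ are partial sums of those of $u_A$. Let $v_A^\perp$ be this polynomial for $G=\I$. Then $\|v_A\|_1\le m$, and $\|v_A-v_A^\perp\|_1\le c_{\kappa,m}\min(1,\delta)$ by the second bound of Lemma~\ref{lem:smooth}. Subtracting \eqref{eq:formula} for $\I$ from \eqref{eq:formula} for $G$ gives
\[
\varepsilon=\sum_{\emptyset\ne A\subseteq\cN}\Bigl\{v_A\,(1-x)\bigl(\dot w_{G/A}-b^{K-|A|}\bigr)+(v_A-v_A^\perp)(1-x)b^{K-|A|}\Bigr\}.
\]
Apply Young's inequality $\|vw\|_q\le\|v\|_1\|w\|_q$ and Lemma~\ref{lem:smooth} with $d=K-|A|\ge K/(m+1)$.
\end{proof}

\subsection{The distribution}

The constant in Corollary~\ref{cor:m} is not optimised in $m$. For the distribution itself, which determines the error in the level of the test, we obtain the optimal dependence on $m$ as well. Let $d_H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_{L^2}$ be the Hellinger distance.

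\begin{lemma}\label{lem:hellinger}
For every $G\succ0$, both $d_H(\cL(\lrs),\bar\chi^2[b^p])$ and $d_H(\cL(T),\bar\chi^2[b^K])$ are at most $c\min(1,\delta\sqrt K)$.
\end{lemma}

\begin{theorem}[Total variation error for arbitrary $m$]\label{thm:tv}
For every $1\le m<K$ and every $\Sigma\in\cU_\kappa$,
\begin{equation}\label{eq:tv}
\bigl\|\cL(\lrs)-\bar\chi^2[\dot w_G+\Delta^\perp]\bigr\|_\TV
\le c_\kappa\min\Bigl(1,\frac m{\sqrt K}\Bigr)\min\bigl(1,\delta\sqrt K\bigr).
\end{equation}
For every $\Sigma\succ0$, the left side is at most $c\min(m,\sqrt K)\,\delta$.
\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:tv} with $\kappa=2$ if $\delta\le1/2$, and from the trivial bound $4$ otherwise.

Put $G_t=\I+t(G-\I)\in\cU_\kappa$ for $0\le t\le1$. Let $D_f(t)=\E[f(\lrs)-f(T)]$, computed with information matrix $G_t$. The left side of \eqref{eq:tv} is the supremum of $|D_f(1)-D_f(0)|$ over $|f|\le1$. By the Cauchy--Schwarz inequality,
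\begin{equation}\label{eq:cs}
\Bigl|\int f\,d(\mu-\nu)\Bigr|\le d_H(\mu,\nu)\Bigl\{2\int f^2\,d(\mu+\nu)\Bigr\}^{1/2}.
\end{equation}
Together with Lemma~\ref{lem:hellinger}, this settles the case $m\ge\sqrt K$.

Let $m<\sqrt K$ and $a=1/(16\kappa^2)$. It suffices to treat separately functions $f$ that vanish on $(aK,\infty)$ and functions that vanish on $[0,aK]$. We have $T_0\le W_\cN^\top G_{\cN\cN}^{-1}W_\cN\sim\chi^2_m$. Hence \eqref{eq:tail} gives, throughout $\cU_\kappa$,
\[
\Pr\{T\le aK\}\le\Pr\{\lrs\le aK\}\le c_\kappa e^{-K/c_\kappa}.
\]
For $f$ of the first kind, \eqref{eq:cs} and Lemma~\ref{lem:hellinger} therefore give $|D_f(1)-D_f(0)|\le c_\kappa e^{-K/c_\kappa}\min(1,\delta\sqrt K)$, which is enough.

For $f$ of the second kind, $|f(uR)|\le\{uR/(aK)\}^k$ for every $k\ge0$. By \eqref{eq:radial}, $F$ is continuously differentiable on $[0,1]$, and
\[
|F'|\le c_\kappa\sqrt K,\qquad |F''|\le c_\kappa K\qquad\text{on }(0,1].
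\]
Couple the problems through $W=G_t^{1/2}\tilde Z$, and put $\tau_t=T/R$ and $\tau_t^0=T_0/R$. These ratios depend only on the direction of $\tilde Z$. They satisfy $0\le\tau^0_t\le\tau_t\le1$ and $\E\tau_t^0=\E T_0/K\le m/K$. Thus
\[
D_f(t)=\E[F(\tau_t-\tau^0_t)-F(\tau_t)],\qquad |D_f(t)|\le c_\kappa m/\sqrt K .
\]
The envelope theorem gives
\[
\partial_tT=h^\top(G-\I)G_t^{-1/2}\tilde Z-h^\top(G-\I)h,
\]
and the same formula for $T_0$ with $h^0$ in place of $h$. As $\|h\|^2\le\kappa T$ and $\|h^0\|^2\le\kappa T_0$, we get $|\partial_t\tau_t|\le c_\kappa\delta$ and $|\partial_t\tau_t^0|\le c_\kappa\delta\sqrt{\tau_t^0}$. Consequently
\begin{align*}
|D_f'(t)|&=\bigl|\E\bigl[\{F'(\tau_t-\tau_t^0)-F'(\tau_t)\}\partial_t\tau_t-F'(\tau_t-\tau_t^0)\,\partial_t\tau_t^0\bigr]\bigr|\\
&\le c_\kappa\delta\Bigl\{K\,\E\tau_t^0+\sqrt{K\,\E\tau_t^0}\Bigr\}\le c_\kappa m\delta .
\end{align*}
So $|D_f(1)-D_f(0)|\le c_\kappa\min(m/\sqrt K,m\delta)$, which is \eqref{eq:tv}.
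\end{proof}

\section{Optimality of the bounds}

\begin{theorem}\label{thm:sharp}
Let $K\ge3$, $1\le m<K$ and $0<\delta\le1-\kappa^{-1}$. There is a matrix $G\in\cU_\kappa$ with unit diagonal and $\|G-\I\|=\delta$, satisfying \eqref{eq:sign} and $\Sigma\ge0$ entrywise, for which \eqref{eq:tv} holds in the reverse direction with an absolute constant. For the same matrix, both bounds in \eqref{eq:main} hold in the reverse direction with a constant depending only on $\kappa$ and $m$.
\end{theorem}

\begin{proof}
Let $n=\lfloor\max(p,m)/2\rfloor\ge K/6$, and choose $n$ disjoint pairs of indices inside the larger of $\cP$ and $\cN$. Let $G$ have unit diagonal, entries $-\delta$ at these pairs, and zeros elsewhere. It has the stated properties, since $G_{\cN\cP}=0$ and its spectrum lies in $\{1,1\pm\delta\}$. With $\gamma=\arcsin(\delta)/(2\pi)$, each $2\times2$ block has weight polynomial
\[
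b^2+\gamma(x^2-1)=b^2g,\qquad g(x)=1+4\gamma\,\frac{x-1}{x+1}.
\]
The blocks are independent. Hence $\varepsilon=b^p(1-b^m)(g^n-1)$ if the pairs lie in $\cP$, and $\varepsilon=-b^K(g^n-1)$ if they lie in $\cN$.

Let $x(\tau)$ be either $e^{i\tau}$ or $(1-2i\tau)^{-1/2}$. Along both curves, uniformly in $\gamma\in(0,1/4)$,
\[
|b|=1+O(\tau^2),\qquad \frac{d\arg b}{d\tau}=\frac12+O(\tau),\qquad \frac{d\arg g}{d\tau}=2\gamma\{1+O(\tau)\}.
\]
Consider the interval $0\le\tau\le\tau_0/\sqrt K$, for a small absolute constant $\tau_0$. On it, $|b|^p$ and $|b|^K$ are at least $c$. The phases $m\arg b$ and $n\arg g$ vanish at $0$, and their derivatives are within absolute factors of $m$ and $K\delta$, respectively.

For $L>0$ and $0<\epsilon<1$, the set $\{u\in[0,L]:|\sin u|\le\epsilon\min(1,L)\}$ has measure at most $8\epsilon L$. Also $|1-\zeta|\ge|\sin\arg\zeta|$ for complex $\zeta\ne0$. Taking $\epsilon$ to be a small absolute constant, we see that each of the inequalities
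\[
|1-b^m|\ge c\min(1,m/\sqrt K),\qquad |g^n-1|\ge c\min(1,\delta\sqrt K)
\]
holds on at least two thirds of the interval. So on at least one third of it,
\[
|\varepsilon(x(\tau))|\ge c\min(1,m/\sqrt K)\min(1,\delta\sqrt K).
\]
On the second curve, $\varepsilon(x(\tau))$ is the Fourier transform of the signed measure in \eqref{eq:tv}, which proves the first claim. On the first curve, Parseval's identity gives
\[
\|\varepsilon\|_1\|\varepsilon\|_\infty\ge\|\varepsilon\|_2^2\ge cK^{-3/2}\min(1,\delta\sqrt K)^2 .
\]
Up to a factor $c_{\kappa,m}$, the right side is the product of the two upper bounds in Corollary~\ref{cor:m}. Dividing by either of them gives the lower bound for the other norm.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Amelunxen and Lotz(2017)]{AmelunxenLotz2017}
Amelunxen, D. and Lotz, M. (2017). Intrinsic volumes of polyhedral cones: a combinatorial perspective. \emph{Discrete Comput. Geom.} 58, 371--409.

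\bibitem[Aomoto(1977)]{Aomoto1977}
Aomoto, K. (1977). Analytic structure of Schl\"afli function. \emph{Nagoya Math. J.} 68, 1--16.

\bibitem[Bauerschmidt and Bodineau(2019)]{BB2019}
Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.

\bibitem[Bertinelli Salucci(2026)]{BS2026}
Bertinelli Salucci, C. (2026). Asymptotic distribution of the likelihood ratio test statistic with inequality-constrained nuisance parameters. arXiv:2601.03909.

\bibitem[Bertinelli Salucci et al.(2025)]{BKD2025}
Bertinelli Salucci, C., Kvellestad, A. and De Bin, R. (2025). A note on the asymptotic distribution of the likelihood ratio test statistic under boundary conditions. arXiv:2509.00223.

\bibitem[Chernoff(1954)]{Chernoff1954}
Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

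\bibitem[Deneufch\^atel et al.(2011)]{DDMS2011}
Deneufch\^atel, M., Duchamp, G. H. E., Hoang Ngoc Minh, V. and Solomon, A. I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. \emph{Lecture Notes in Comput. Sci.} 6742, 127--139.

\bibitem[Fu and Wang(2026)]{FuWang2026}
Fu, H. and Wang, S. (2026). Log-concavity of conic intrinsic volumes. arXiv:2607.17278.

\bibitem[Hu and Wright(1994)]{HuWright1994}
Hu, X. and Wright, F. T. (1994). Likelihood ratio tests for a class of non-oblique hypotheses. \emph{Ann. Inst. Statist. Math.} 46, 137--145.

\bibitem[Kabluchko(2026)]{Kabluchko2026}
Kabluchko, Z. (2026). Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126.

\bibitem[Kiddier and Gratton(2026)]{KiddierGratton2026}
Kiddier, G. and Gratton, S. (2026). Likelihood ratio tests with correlated parameters near boundaries: implications for CMB B-mode searches. arXiv:2612.20024.

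\bibitem[Kopylev and Sinha(2011)]{KS2011}
Kopylev, L. and Sinha, B. (2011). On the asymptotic distribution of likelihood ratio test when parameters lie on the boundary. \emph{Sankhy\=a B} 73, 20--41.

\bibitem[Kudo(1963)]{Kudo1963}
Kudo, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50, 403--418.

\bibitem[Lee et al.(2026)]{Lee2026}
Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

\bibitem[McMullen(1975)]{McMullen1975}
McMullen, P. (1975). Non-linear angle-sum relations for polyhedral cones and polytopes. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 247--261.

\bibitem[Men\'endez et al.(1992)]{Menendez1992}
Men\'endez, J. A., Rueda, C. and Salvador, B. (1992). Dominance of likelihood ratio tests under cone constraints. \emph{Ann. Statist.} 20, 2087--2099.

\bibitem[Pang and Chandrasekaran(1985)]{PangChandrasekaran1985}
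Pang, J.-S. and Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Math. Programming Stud.} 25, 13--27.

\bibitem[Plackett(1954)]{Plackett1954}
Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\bibitem[Self and Liang(1987)]{SelfLiang1987}
Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82, 605--610.

\bibitem[Shapiro(1985)]{Shapiro1985}
Shapiro, A. (1985). Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika} 72, 133--144.

\bibitem[Warrack and Robertson(1984)]{WarrackRobertson1984}
Warrack, G. and Robertson, T. (1984). A likelihood ratio test regarding two nested but oblique order-restricted hypotheses. \emph{J. Amer. Statist. Assoc.} 79, 881--886.

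\bibitem[Wei et al.(2019)]{Wei2019}
Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024; arXiv:1703.06810.

\end{thebibliography}

\appendix
\section*{Appendix 1}

\subsection*{Proof of Lemma~\ref{lem:algebraic}}

We combine two known ideas. Orthant probabilities are iterated integrals of logarithmic forms \citep{Aomoto1977}, and such integrals are linearly independent over suitable function fields \citep{DDMS2011}. We include both arguments.

Let $\mathbb F$ be the field of meromorphic germs at $0$ that are algebraic over $\mathbb C(s)$. It is closed under differentiation. Let $\Omega\subset\mathbb F$ be the complex span of the functions $g'/g$, where $g\in\mathbb F$ is analytic and nonzero at $0$. We claim that
\begin{equation}\label{eq:exact}
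f\in\mathbb F,\ f'\in\Omega\quad\Longrightarrow\quad f'=0 .
\end{equation}
Indeed, pass to a compact connected Riemann surface on which $s$, $f$ and the finitely many $g$ involved are meromorphic. There $df$ is a linear combination of forms $dg/g$, so it has at most simple poles. A pole of $f$ would be a multiple pole of $df$. Thus $f$ has no poles and is constant.

Fix a basis $(\omega_k)$ of $\Omega$. For words $v$ in the indices $k$, define $L_\emptyset=1$ and $L_{kv}(s)=\int_0^s\omega_kL_v$. These germs are linearly independent over $\mathbb F$. Suppose otherwise, and choose a nontrivial relation $\sum_vf_vL_v=0$ with the smallest maximal word length $\ell$, and then with the fewest words of that length. Clearly $\ell\ge1$. Normalise the relation so that $f_{k_0v_0}=1$ for some word $k_0v_0$ of length $\ell$. Differentiation gives
\[
\sum_v\Bigl(f_v'+\sum_kf_{kv}\omega_k\Bigr)L_v=0 .
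\]
This relation has fewer words of length $\ell$, so it is trivial. Hence $f_v$ is constant for all $v$ of length $\ell$, and $f_{v_0}'=-\sum_kf_{kv_0}\omega_k$ is a nonzero element of $\Omega$. This contradicts \eqref{eq:exact}.

The identity of \citet{Plackett1954} states that
\[
d\Phi(\Gamma)=\frac1{2\pi}\sum_{j<k}\Phi\bigl(\Gamma/\{j,k\}\bigr)\,d\arcsin\rho_{jk},\qquad \rho_{jk}=\frac{\Gamma_{jk}}{\sqrt{\Gamma_{jj}\Gamma_{kk}}},
\]
where $\Phi=1$ in dimension zero and $\Phi=1/2$ in dimension one. Since $\arcsin\rho=-i\log(\sqrt{1-\rho^2}+i\rho)$, the derivative of $\arcsin\rho_{jk}(s)$ belongs to $\Omega$. By induction on the dimension, $\Phi(\Gamma_i(s))$ is a finite complex linear combination of the $L_v$. The coefficient of $L_\emptyset$ is $\Phi(\Gamma_i(0))$, because all other $L_v$ vanish at $0$. Comparing the coefficients of $L_\emptyset$ in the assumed identity proves the lemma. \qed

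\subsection*{Proof of Lemma~\ref{lem:smooth}}

We show that, conditionally on suitable auxiliary variables, $|S|$ is a sum of independent Bernoulli variables with total variance of order $d$.

\medskip\noindent\emph{Step 1: Bernoulli sums.}
Let $\pi(x)$ be the generating polynomial of a sum of independent Bernoulli variables with total variance $\sigma^2$. Then
\begin{equation}\label{eq:pb}
\|(1-x)^r\pi\|_1\le c(1+\sigma)^{-r},\qquad \|(1-x)^r\pi\|_\infty\le c(1+\sigma)^{-r-1},\qquad r=1,2 .
\end{equation}
Indeed, $|\pi(e^{i\tau})|\le e^{-\sigma^2(1-\cos\tau)}$, so $\|\pi\|_\infty\le c/(1+\sigma)$ by Fourier inversion. The coefficients of $\pi$ are unimodal, so $\|(1-x)\pi\|_1=2\|\pi\|_\infty$. Now split the summands into three groups, each with variance at least $\sigma^2/3-1/4$. Attach a factor $1-x$ to $r$ of the groups and apply Young's inequality.

\medskip\noindent\emph{Step 2: conditional independence.}
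By \eqref{eq:kkt}, the relation $W=Gz^+-z^-$ is a bijection of $\R^d$, with $h=z^+$ and $S=\{i:z_i>0\}$. Its Jacobian is $\det G_{SS}$. The density of $z$ is therefore proportional to
\begin{equation}\label{eq:density}
\det(G_{SS})\exp\bigl\{-\tfrac12(z^+)^\top Gz^+-\tfrac12(z^-)^\top G^{-1}z^-\bigr\}.
\end{equation}
Put $\nu=2\kappa$, $H=G-\nu^{-1}\I$, $M_+=\nu\I-G$ and $M_-=\nu\I-G^{-1}$. All three matrices belong to $\cU_\nu$. Given $z$, draw independently
\[
X_\pm\sim N(z^\pm,M_\pm^{-1}),\qquad A\subseteq S\ \text{ with probability }\ \frac{\nu^{-|S\setminus A|}\det H_{AA}}{\det G_{SS}} .
\]
These probabilities sum to one by the principal minor expansion
\begin{equation}\label{eq:minor}
\det(H_{SS}+t\I)=\sum_{A\subseteq S}t^{|S\setminus A|}\det H_{AA}.
\end{equation}
The Gaussian variables implement the Hubbard--Stratonovich decoupling, as used by \citet{BB2019}. The set $A$ decouples the determinant. With $\xi_\pm=M_\pm X_\pm$, the density of $z$ given $(X_+,X_-,A)$ is proportional to
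\[
\mathbf 1\{A\subseteq S\}\,\nu^{-|S|}\exp\bigl\{-\tfrac\nu2\|z\|^2+\xi_+^\top z^++\xi_-^\top z^-\bigr\},
\]
which is a product over the coordinates. Let $\pi$ and $\sigma^2$ be the conditional generating polynomial and variance of $|S|$. Then $\dot w_G=\E\pi$, and \eqref{eq:pb} applies to $\pi$.

\medskip\noindent\emph{Step 3: the conditional variance.}
For $i\notin A$, the conditional odds of $z_i>0$ are $\psi(\xi_{+,i})/\{\nu\psi(\xi_{-,i})\}$, where $\psi(t)=\int_0^\infty e^{tu-\nu u^2/2}\,du$. So each $i\notin A$ with $\xi_{+,i}^2+\xi_{-,i}^2\le L$ contributes at least a positive constant, depending only on $\kappa$ and $L$, to $\sigma^2$.

Given $S$, identity \eqref{eq:minor} shows that $|S\setminus A|$ is distributed as a sum of independent Bernoulli variables with means $1/(\nu\ell_i)\ge1/(2\kappa^2)$, where the $\ell_i$ are the eigenvalues of $G_{SS}$. Hence $d-|A|$ stochastically dominates the binomial law with parameters $d$ and $1/(2\kappa^2)$. Also $\|z\|^2\le\kappa W^\top G^{-1}W$, so $\|\xi_+\|^2+\|\xi_-\|^2$ is at most $c_\kappa$ times a $\chi^2_{3d}$ variable. Outside an event of probability at most $c_\kappa e^{-d/c_\kappa}$, we thus have
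\[
d-|A|\ge d/(4\kappa^2),\qquad \|\xi_+\|^2+\|\xi_-\|^2\le c_\kappa d .
\]
For $L$ large in terms of $\kappa$, at least $d/(8\kappa^2)$ indices then contribute, so $\sigma^2\ge d/c_\kappa$. With \eqref{eq:pb}, this gives
\begin{equation}\label{eq:l2}
\bigl(\E\|(1-x)^r\pi\|_{(d)}^2\bigr)^{1/2}\le c_\kappa d^{-r/2},\qquad r=1,2 .
\end{equation}
The case $r=1$ proves the first bound of the lemma.

\medskip\noindent\emph{Step 4: the derivative in $G$.}
Let $\partial$ denote differentiation of $G$ in a symmetric direction $E$, and let $s<0$. The density $\varphi$ of $N(0,G)$ satisfies $\partial\varphi=\frac12\tr(E\nabla^2\varphi)$. The envelope theorem gives $\partial T_G(w)=-h^\top Eh$. The gradient $2h$ of $T_G$ is Lipschitz, and almost everywhere its derivative is $2G_{SS}^{-1}$ bordered by zeros. Integrating by parts twice,
\[
\partial\,\E e^{sT}=s\,\E\bigl[e^{sT}\{\tr(G_{SS}^{-1}E_{SS})-(1-2s)h^\top Eh\}\bigr].
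\]
Since $T=(z^+)^\top Gz^+$, the substitution $z^+\mapsto xz^+$ in \eqref{eq:density} turns this into
\begin{equation}\label{eq:derivative}
\partial\dot w_G(x)=\frac{x^2-1}{2x^2}\,\E\bigl[x^{|S|}\{\tr(G_{SS}^{-1}E_{SS})-h^\top Eh\}\bigr].
\end{equation}
This holds for $0<x<1$, and hence coefficientwise. Define
\[
\Xi=\tr(H_{AA}^{-1}E_{AA})-X_+^\top EX_++\tr(EM_+^{-1}).
\]
Differentiating \eqref{eq:minor} at $t=\nu^{-1}$ in the direction $E$ shows that the first term has conditional mean $\tr(G_{SS}^{-1}E_{SS})$ given $z$. So $\E[\Xi\mid z]$ is the expression in braces in \eqref{eq:derivative}. As $\Xi$ is a function of the auxiliary variables alone,
\[
\partial\dot w_G=-\frac{1+x}{2x^2}\,\E[\Xi\,(1-x)\pi].
\]
Multiplication by $(1+x)/(2x^2)$ does not increase coefficient norms, and $(\E\Xi^2)^{1/2}\le c_\kappa d\|E\|$. The Cauchy--Schwarz inequality and \eqref{eq:l2} now give
\[
\|\partial\dot w_G\|_{(d)}\le c_\kappa\sqrt d\,\|E\|,\qquad \|(1-x)\,\partial\dot w_G\|_{(d)}\le c_\kappa\|E\|,
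\]
uniformly on the convex set $\cU_\kappa$. Integrating along the segment from $\I$ to $G$ proves the other two bounds. \qed

\subsection*{Proof of Lemma~\ref{lem:hellinger}}

We may assume $\delta\le1/2$, since $d_H\le\sqrt2$. We treat $\lrs$; the statement for $T$ is the case $\cN=\emptyset$ of the same argument.

Condition on $W_\cN$, and put $U=W_\cP-G_{\cP\cN}h^0_\cN$. Maximising over the nuisance coordinates first gives $\lrs=\Psi(U)$, where
\begin{align*}
\Psi(u)&=\max_{k\in\R_+^p}\{2k^\top u-q(k)\},\\
q(k)&=k^\top G_{\cP\cP}k-T_{G_{\cN\cN}}(W_\cN-G_{\cN\cP}k)+T_0-2k^\top G_{\cP\cN}h^0_\cN .
\end{align*}
The function $q$ is $C^1$ and piecewise quadratic, with $q(0)=0$ and $\nabla q(0)=0$. Its Hessians are of the form $2(G/B)_{\cP\cP}$ with $B\subseteq\cN$, so their eigenvalues lie in $[2(1-\delta),2(1+\delta)]$. Therefore
\begin{equation}\label{eq:psi}
\frac{\|u^+\|^2}{1+\delta}\le\Psi(u)\le\frac{\|u^+\|^2}{1-\delta}.
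\end{equation}
Let $k$ be the maximiser at $u$, and put $g(t)=q(tk)$. Then $\nabla\Psi(u)=2k$, and optimality along the ray through $k$ gives $2k^\top u=g'(1)$. Hence the two quantities
\begin{equation}\label{eq:psi2}
\Psi(u)=\int_0^1t\,g''(t)\,dt,\qquad \tfrac12u^\top\nabla\Psi(u)=\tfrac12\int_0^1g''(t)\,dt
\end{equation}
both lie between $(1-\delta)\|k\|^2$ and $(1+\delta)\|k\|^2$.

Let $U_0\sim N_p(0,\I)$ be independent of $W$. Given $W_\cN$, the vector $U$ is Gaussian with covariance $G/\cN$ and mean $\mu=G_{\cP\cN}(G_{\cN\cN}^{-1}W_\cN-h^0_\cN)$. Since $\|G_{\cP\cN}\|\le\delta$, we have $\E\|\mu\|^2\le c\delta^2m$. The Kullback--Leibler divergence of this conditional law from $\cL(U_0)$ is at most $c(\delta^2p+\|\mu\|^2)$. The squared Hellinger distance is bounded by this divergence, is jointly convex, and does not increase under measurable maps. Thus
\begin{equation}\label{eq:first}
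d_H\bigl(\cL(\lrs),\cL(\Psi(U_0))\bigr)\le c\delta\sqrt K .
\end{equation}

It remains to compare $\Psi(U_0)$ with $\|U_0^+\|^2\sim\bar\chi^2[b^p]$. Write $U_0=e^{\zeta/2}\omega$ with $\|\omega\|=1$, and condition on $\omega$ as well as $W_\cN$. If $\omega^+=0$, both variables vanish. Otherwise
\[
\|U_0^+\|^2=\|\omega^+\|^2e^{\zeta},\qquad \Psi(U_0)=\|\omega^+\|^2e^{\phi(\zeta)},
\]
for a $C^1$ function $\phi$ which, by \eqref{eq:psi} and \eqref{eq:psi2}, satisfies
\[
|\phi(t)-t|\le2\delta,\qquad \frac{1-\delta}{1+\delta}\le\phi'(t)\le\frac{1+\delta}{1-\delta}.
\]
Let $\varrho^2$ be the density of $\zeta$, the logarithm of a $\chi^2_p$ variable. Its logarithmic derivative is $(p-e^t)/2$, so $\|\varrho'\|_{L^2}^2=p/8$. A change of variables gives
\begin{align*}
d_H\bigl(\cL(\phi(\zeta)),\cL(\zeta)\bigr)&=\bigl\|\varrho-(\varrho\circ\phi)\sqrt{\phi'}\bigr\|_{L^2}\\
&\le\|\varrho-\varrho\circ\phi\|_{L^2}+\sup_t\bigl|1-\phi'(t)^{-1/2}\bigr|
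\le4\delta\|\varrho'\|_{L^2}+c\delta\le c\delta\sqrt p .
\end{align*}
Here we used $|\varrho(t)-\varrho(\phi(t))|\le\int_{-2\delta}^{2\delta}|\varrho'(t+u)|\,du$ and Minkowski's inequality. Removing the conditioning by convexity and adding \eqref{eq:first} completes the proof. \qed

\end{document}
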